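\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\Gen}{\operatorname{Gen}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ez}{\mathbf{e}_z}

\title{Generalization Is the Square of Uniform Stability\\
for First-Order Accelerated Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform stability is the standard tool for bounding the generalization gap of a first-order optimizer. We determine exactly how much it loses, for every linearly convergent optimizer of Lur'e type on $\beta$-smooth, $\gamma$-strongly convex losses in arbitrary dimension. The answer depends on two numbers: the worst-case convergence rate $\rho$, and the best contraction factor $\Lambda$ certified by a quadratic Lyapunov function and the sector integral quadratic constraint (IQC). With full gradients on $n$ samples, the worst uniform stability over all stopping times is $n^{-\alpha+o(1)}$, where $\alpha=\log(1/\rho)/\log(\max\{1,\Lambda\}/\rho)$. We prove that the worst generalization gap is
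\[
n^{-\min\{2\alpha,\ (1+\alpha)/2\}+o(1)},
\]
and we give matching bounds at each stopping time. Every optimizer with $\rho\le1-128\gamma/\beta$ has $\alpha\le1/3$, so its generalization gap is the square of its uniform stability, up to $n^{o(1)}$. The square law also holds under sampling. If $\Lambda>1$ and mini-batches have size $b$, the stability and the gap reach the orders $b^{-1/2}$ and $b^{-1}$, however large $n$ is. We instantiate these results for Nesterov Accelerated Gradient (NAG).
\end{abstract}

\section{Introduction}

An optimizer that performs well on its training data may still \textit{overfit}. In \textit{empirical risk minimization} we draw a dataset $S=(z_1,\dots,z_n)$ independently from a distribution $\mathcal D$ and run the optimizer on
\begin{equation}
\min_{w\in\R^d}\quad \ell_S(w)=\frac1n\sum_{i=1}^n\ell(w,z_i),
\end{equation}
although the quantity of interest is $\ell_{\mathcal D}(w)=\E_{z\sim\mathcal D}\,\ell(w,z)$. \citet{LD26} propose to control the difference by writing the optimizer as a feedback system and certifying its uniform stability with a Lyapunov function and a sector IQC. Such a certificate is a sufficient condition. It does not say how the optimizer generalizes when no certificate exists, or whether uniform stability has the right order in that case. We answer both questions for the whole class of optimizers. We first fix the setting.

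\subsection{Convexity Properties and Interpolation}

Fix $0<\gamma<\beta$ and $G>0$. Let $L=\beta-\gamma$ and $\kappa=\beta/\gamma$.

\begin{definition}[Learning Problem]
A \textbf{learning problem} consists of a dimension $d$, a distribution $\mathcal D$, and a measurable loss
\[
\ell(w,z)=\tfrac\gamma2\|w\|^2+f(w,z),
\]
where each $f(\cdot,z)$ is convex, $L$-smooth and $G$-Lipschitz on $\R^d$, and $f(0,z)=0$.
\end{definition}

\noindent
Thus $\ell$ is $\gamma$-strongly convex and $\beta$-smooth. The gradient bound is placed on $f$ because no strongly convex function on $\R^d$ has bounded gradients. Up to an additive constant, regularized logistic regression with bounded features is an example.

We construct losses by prescribing \textit{triples} $P=(w,g,\varphi)$, consisting of a point, a gradient and a value. The \textit{slack} of an ordered pair of triples is
\begin{equation}
Q(P,P')=\varphi-\varphi'-\langle g',w-w'\rangle-\frac1{2L}\|g-g'\|^2 .
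\end{equation}

\begin{lemma}[Interpolation; \citealp{THG17}]\label{lem:interp}
A finite family of triples is taken from a convex $L$-smooth function if and only if $Q\ge0$ on all ordered pairs. If moreover $\|g\|\le G$ for every triple, the function can be chosen $G$-Lipschitz.
\end{lemma}

\noindent
The second statement follows from the first by infimal convolution with $G\|\cdot\|$. This operation restricts the conjugate to the ball of radius $G$. It therefore preserves $L$-smoothness, as well as the value and gradient at each point where the gradient has norm at most $G$.

\subsection{First-Order Optimizers in Lur'e Form}

Following \citet{LRP16}, we consider optimizers
\begin{equation}\label{eq:lure}
x_{t+1}=Ax_t+B\,\frac1b\sum_{i\in I_t}\nabla\ell(w_t,z_i),\qquad w_t=Cx_t,\qquad x_0=0 .
\end{equation}
Here $A\in\R^{d_0\times d_0}$, $B\in\R^{d_0\times1}$ and $C\in\R^{1\times d_0}$ act on each of the $d$ coordinates. The batches $I_t$ are independent uniform $b$-subsets of $[n]=\{1,\dots,n\}$, so $b=n$ is the case of full gradients.

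We assume throughout that $(A,B,C)$ is controllable and observable, that $CB\ne0$, and that $A\xi=\xi$ and $C\xi=1$ for some $\xi$. The last condition makes $\xi\hat w$ a fixed point whenever $\hat w$ minimizes the objective. Gradient descent and the heavy-ball method have this form. So does NAG, with $\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and
\begin{equation}\label{eq:nag}
A=\begin{bmatrix}1+\theta&-\theta\\1&0\end{bmatrix},\qquad
B=\begin{bmatrix}-1/\beta\\0\end{bmatrix},\qquad
C=\begin{bmatrix}1+\theta&-\theta\end{bmatrix}.
\end{equation}

\begin{definition}[Worst-Case Rate]
Let $\Gamma_t$ be the supremum of $\|x_t-\xi\hat w\|/\|x_0-\xi\hat w\|$ over runs with exact gradients, for all dimensions, all $\gamma$-strongly convex $\beta$-smooth objectives, and all initial states. The \textbf{worst-case rate} is $\rho=\lim_t\Gamma_t^{1/t}=\inf_t\Gamma_t^{1/t}$.
\end{definition}

\noindent
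The limit exists because $\Gamma_t$ is submultiplicative. \textit{We assume $\rho<1$.} Put $\tilde A=A+\gamma BC$. Quadratic objectives show that $\tilde A+\mu BC$ has spectral radius at most $\rho$ for $0\le\mu\le L$. Its trace varies with $\mu$, so $\rho>0$.

If $u_t$ denotes the batch average of $\nabla f(w_t,z_i)$, then \eqref{eq:lure} becomes
\begin{equation}\label{eq:conv}
x_{t+1}=\tilde Ax_t+Bu_t,\qquad w_t=\sum_{s<t}a_{t-s}u_s,\qquad a_k=C\tilde A^{k-1}B .
\end{equation}
In particular $\|w_t\|\le G\|a\|_1<\infty$. The transfer function
\[
H(\zeta)=\sum_{k\ge1}a_k\zeta^{-k}=C(\zeta I-\tilde A)^{-1}B
\]
is analytic for $|\zeta|>\rho$. Since $(I-\tilde A)\xi=-\gamma B$, we have $H(1)=-1/\gamma$. We also have
\begin{equation}\label{eq:det}
\det(\zeta I-\tilde A-\mu BC)=\det(\zeta I-\tilde A)\,\bigl(1-\mu H(\zeta)\bigr).
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that may depend on $A,B,C,\gamma,\beta,G$ and on auxiliary rates fixed in a statement. They never depend on $n$, $b$, $T$ or the learning problem.

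\subsection{Uniform Stability and Generalization}

Two datasets $S,S'$ are \textit{neighbors} if they differ in one entry. We run the optimizer on both with the same batches and write $\Delta w_t=w_t-w_t'$.

\begin{definition}[Worst-Case Stability and Generalization Gap]
With suprema over all learning problems, let
\begin{align*}
\Stab_b(n,T)&=\sup\ \sup_{S,S',z}\ \E\,|\ell(w_T,z)-\ell(w_T',z)|,\\
\Gen_b(n,T)&=\sup\ \bigl|\E[\ell_{\mathcal D}(w_T)-\ell_S(w_T)]\bigr|,
\end{align*}
where $S,S'$ are neighbors in the first line and $S\sim\mathcal D^n$ in the second. We omit the subscript when $b=n$.
\end{definition}

\noindent
The iterates are bounded, so $\Stab_b\lesssim\sup\E\|\Delta w_T\|$. Conversely, we may add test examples with $f=\pm G\langle v,\cdot\rangle$ to any problem. Hence, for every fixed unit vector $v$,
\begin{equation}\label{eq:test}
\Stab_b(n,T)\ge G\,\E|\langle v,\Delta w_T\rangle| .
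\end{equation}

The inequality $\Gen_b\le\Stab_b$ goes back to \citet{BE02}. \citet{HRS16} used it to obtain an $O(1/n)$ bound for stochastic gradient descent, and \citet{CJY18} treated NAG on quadratic losses. \citet{LWY26} prove on-average stability of stochastic momentum methods under restrictions on the step size. In the other direction, \citet{AK21} showed that the uniform stability of NAG can grow exponentially with $T$ on smooth convex losses. They also observed that, under strong convexity, convergence eventually removes the perturbation.

A lower bound on uniform stability is not a lower bound on the generalization gap. The converse theorem of \citet{SSSS10} does not provide one either, since it concerns the existence of some stable rule for a learnable problem. Our main results, Theorem~\ref{thm:full} and Corollary~\ref{cor:exp}, determine the gap itself. They show that its exponent is one and the same function of the stability exponent for every optimizer \eqref{eq:lure}. Theorem~\ref{thm:square} deduces the square law for accelerated optimizers, and Theorem~\ref{thm:batch} treats mini-batches.

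\subsection{Lyapunov Functions}

The difference $u$ of the gradients of a convex $L$-smooth function at two points with difference $w$ satisfies the sector IQC $\|u\|^2\le L\langle u,w\rangle$. Let $\operatorname{spr}$ denote the spectral radius, and define
\begin{equation}
\Lambda=\max\bigl\{\operatorname{spr}(\tilde A+\mu BC):\ \mu\in\mathbb C,\ |\mu|^2\le L\re\mu\bigr\}.
\end{equation}
The following form of the classical circle criterion says that $\Lambda$ is the best factor obtainable from a quadratic Lyapunov function $\|x\|_P^2=x^T(P\otimes I_d)x$.

\begin{lemma}[Lyapunov-IQC Certificate]\label{lem:lyap}
If $M>\Lambda$, there is $P\succ0$ such that, in every dimension,
\[
\|\tilde Ax+Bu\|_P\le M\|x\|_P\quad\text{whenever}\quad\|u\|^2\le L\langle u,Cx\rangle .
\]
If $M<\Lambda$, there is no such $P$.
\end{lemma}

\begin{proof}
Write $u=\frac L2(Cx+v)$, so that the constraint reads $\|v\|\le\|Cx\|$. Put $\hat A=(\tilde A+\frac L2BC)/M$ and $\hat B=\frac L{2M}B$. If $M>\Lambda$, then $\operatorname{spr}(\hat A+\delta\hat BC)<1$ for all complex $|\delta|\le1$. Factoring the determinant as in \eqref{eq:det} gives $|C(\zeta I-\hat A)^{-1}\hat B|<1$ for $|\zeta|\ge1$. By the bounded real lemma \citep[see][]{Ran96}, there is then $P\succ0$ with
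\[
\|\hat Ax+\hat Bv\|_P^2-\|x\|_P^2\le\|v\|^2-\|Cx\|^2 .
\]
This proves the first claim. For the second, identify $\R^2$ with $\mathbb C$, let $x$ be an eigenvector of $\tilde A+\mu BC$ with an eigenvalue of modulus $\Lambda$, and take $u=\mu Cx$.
\end{proof}

\noindent
For neighboring datasets, the differing sample enters a batch with probability $b/n$, and then changes the batch gradient by at most $2G/b$. Hence $\E\|\Delta x_{t+1}\|_P\le M\,\E\|\Delta x_t\|_P+O(1/n)$. If $\Lambda<1$, this gives $\Stab_b\lesssim1/n$ for all $T$ and $b$; \citet{Fab26} gives such a bound for full gradients. In general it gives only
\begin{equation}\label{eq:growth}
\E\|\Delta w_T\|\lesssim M^T/n\qquad\text{for every }M>\max\{1,\Lambda\}.
\end{equation}

\section{Direct Construction of Worst-Case Losses}

Our lower bounds use the uniform distribution on an alphabet $[m]$, with $m\to\infty$. The samples are then distinct with probability tending to one. Since $f$ is uniformly bounded on the iterates, the remaining event does not affect the limit of the gap. As in \citet{Fel16}, a very large dimension lets the iterate record the dataset. As in \citet{AK21}, the motion of the iterate lets us prescribe a different curvature at each step.

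A \textit{history} of length $t$ is a sequence $W=(J_0,\dots,J_{t-1})$ of $b$-subsets of $[m]$. We write $W_s$ for its prefix of length $s$.

\begin{definition}[Block]
Fix a finite family of histories that is closed under taking prefixes. A \textbf{block} assigns to each history $W$ in the family and each $z\in[m]$ a triple $(w(W),g(W,z),\varphi(W,z))$ in a Euclidean space, such that $\|g(W,z)\|\le G/2$ and
\[
w(W)=\sum_{s<t}a_{t-s}\,\frac1b\sum_{z\in J_s}g(W_s,z).
\]
\end{definition}

\noindent
We place at most three blocks in orthogonal spaces and add them. Their slacks then add. Suppose that the total slack is nonnegative for each $z$ and each ordered pair of histories. Lemma~\ref{lem:interp} then provides losses $f(\cdot,z)$, and by induction on \eqref{eq:conv} the optimizer is at $w(W)$ after seeing $W$. In our blocks the value at the empty history does not depend on $z$, so the normalization $f(0,z)=0$ only subtracts a constant.

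A single block may have negative slack. The two constructions below supply positive slack to pay for it. The first separates different data, and the second separates different times.

\subsection{The Tag}

For $0<\nu<L$ put $h_k=-C(\tilde A+\nu BC)^{k-1}B$ and $\bar h_t=h_1+\dots+h_t$, with $\bar h_0=0$. The $h_k$ decay geometrically, and $\bar h_t\to1/(\gamma+\nu)$ by the computation that gave $H(1)$.

Since $CB\ne0$, the coefficient $h_k$ is a polynomial in $\nu$ of degree exactly $k-1$. After excluding countably many values, we may therefore fix $\nu$ so that
\begin{equation}\label{eq:generic}
1/(\gamma+\nu),\ h_1,\ h_2,\ \dots\quad\text{are linearly independent over }\mathbb Q .
\end{equation}
In particular, $\inf_{t\ne s}|\bar h_t-\bar h_s|>0$ for each fixed $s\ge0$.

Let $\ez$ be the standard basis of $\R^m$, and let $\one_J=\sum_{z\in J}\ez$. The \textit{tag} is the block whose triples are taken from $\frac\nu2\|w\|^2-\tau\langle\ez,w\rangle$ at the points
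\begin{equation}\label{eq:tag}
w(W)=\frac\tau b\sum_{k=1}^th_k\one_{J_{t-k}} .
\end{equation}
Here $\tau>0$ is a constant small enough for the gradient bound. The slack of the tag is
\begin{equation}\label{eq:tagslack}
Q=\tfrac\nu2\bigl(1-\tfrac\nu L\bigr)\|w(W)-w(W')\|^2\ge0 .
\end{equation}
As $m\to\infty$, its contribution to the gap at time $T$ is $\tau^2\bar h_T/n$. This is positive and of order $1/n$ for all large $T$.

\subsection{The Clock}

A run that converges at the worst-case rate may satisfy some interpolation inequalities with equality, which leaves no room to perturb it. We need a run that is almost as slow and has positive slack between every two times.

\begin{lemma}[Slow Runs with Slack]\label{lem:clock}
For every $0<r<\rho$ there are triples $P_t=(w_t,u_t,\varphi_t)$, $t\ge0$, in a Hilbert space such that $w_t=\sum_{s<t}a_{t-s}u_s$, $\|u_t\|\le G/2$, and
\[
Q(P_t,P_s)\gtrsim r^{2\min\{s,t\}}\qquad\text{for all }s\ne t .
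\]
\end{lemma}

\noindent
The proof is in Appendix~\ref{app:clock}. The \textit{clock} is the block that assigns $P_t$ to every history of length $t\le T$ and every $z$. It lies in a finite-dimensional subspace and contributes nothing to the gap.

\section{Stability and Generalization with Full Gradients}

The upper bound on the gap uses two quantities: the distance between neighboring outputs, and the spread of the output over all datasets.

\begin{lemma}[Gap via Sensitivity and Spread]\label{lem:spread}
Let $w=w(S)$ depend only on a fixed set of $j$ of the $n$ samples. Let $w^{(i)}$ be its value when $z_i$ is replaced by an independent copy. Suppose that $\E\|w-w^{(i)}\|^2\le D^2$ for all $i$, and that $\E\|w-\bar w\|^2\le V^2$ for a deterministic $\bar w$. Then
\[
\bigl|\E[\ell_{\mathcal D}(w)-\ell_S(w)]\bigr|\le\min\Bigl\{GD,\ \frac{G\sqrt j}{n}V+\frac jnLVD\Bigr\}.
\]
\end{lemma}

\begin{proof}
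The gap equals $\frac1n\sum_i\E[f(w^{(i)},z_i)-f(w,z_i)]$, summed over the $j$ relevant indices. This gives the first bound. By smoothness, each difference equals $\langle\nabla f(\bar w,z_i),w^{(i)}-w\rangle$ up to an error of at most
\[
\tfrac L2\bigl(\|w-\bar w\|+\|w^{(i)}-\bar w\|\bigr)\|w-w^{(i)}\|,
\]
whose expectation is at most $LVD$. Let $\Xi_i=\nabla f(\bar w,z_i)-\E\nabla f(\bar w,z_i)$. The vector $w^{(i)}$ has the law of $w$ and is independent of $z_i$. Hence the linear terms have total expectation $-\E\langle\sum_i\Xi_i,w-\bar w\rangle$. Its absolute value is at most $G\sqrt j\,V$.
\end{proof}

\noindent
We show that this inequality is sharp for every optimizer with $\Lambda>1$. For $0<r<1<\lambda$, put $\Delta=\min\{\lambda^T/n,\ r^T\}$ and
\begin{equation}
\Psi(r,\lambda)=\frac1n+\Delta,\qquad
\Phi(r,\lambda)=\frac1n+\min\Bigl\{\Delta,\ \frac{r^T}{\sqrt n}\Bigr\}+r^T\Delta .
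\end{equation}

\begin{theorem}[Stability and Generalization at Every Stopping Time]\label{thm:full}
Run \eqref{eq:lure} with full gradients.
\begin{enumerate}
\item If $\rho<\rho_+<1$ and $\Lambda_+>\max\{1,\Lambda\}$, then for all $n$ and $T$,
\[
\Stab(n,T)\lesssim\Psi(\rho_+,\Lambda_+),\qquad\Gen(n,T)\lesssim\Phi(\rho_+,\Lambda_+).
\]
\item If $0<\rho_-<\rho$ and $1<\Lambda_-<\Lambda$, there is $T_0$ such that for all $n$ and all $T\ge T_0$,
\[
\Stab(n,T)\gtrsim\Psi(\rho_-,\Lambda_-),\qquad\Gen(n,T)\gtrsim\Phi(\rho_-,\Lambda_-).
\]
\end{enumerate}
Whatever the value of $\Lambda$, both quantities are $\gtrsim1/n$ once $T$ exceeds a constant.
\end{theorem}

\begin{proof}
\fbox{Upper bounds} Let $\hat w_S$ and $\bar w$ minimize $\ell_S$ and $\ell_{\mathcal D}$. Strong convexity gives
\begin{equation}\label{eq:erm}
\|\hat w_S\|\le\frac G\gamma,\qquad\|\hat w_S-\hat w_{S'}\|\le\frac{2G}{\gamma n},\qquad\|\hat w_S-\bar w\|\le\frac1\gamma\|\nabla\ell_S(\bar w)\| .
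\end{equation}
Here $\nabla\ell_S(\bar w)$ is an average of $n$ independent centered vectors of norm at most $2G$. Also $\|w_T-\hat w_S\|\lesssim\rho_+^T$. Together with \eqref{eq:growth}, this gives $\|\Delta w_T\|\lesssim1/n+\Delta$, which is the stability bound.

Now apply Lemma~\ref{lem:spread} with $j=n$, $D\lesssim1/n+\Delta$ and $V\lesssim\rho_+^T+n^{-1/2}$. The gap is $\lesssim\min\{D,V/\sqrt n\}+VD$. This is $\lesssim\Phi(\rho_+,\Lambda_+)$, because $\Delta/\sqrt n\le\min\{\Delta,\rho_+^T/\sqrt n\}$.

\medskip\noindent
\fbox{Lower bounds: preparation} We use the histories $(S,\dots,S)$ of length $t\le T$, where $S$ is an $n$-subset of $[m]$. The tag alone gives $\Stab\ge\Gen\gtrsim1/n$ for large $T$, which is the last claim.

Put $r=\rho_-$, and add the clock to the tag. By Lemma~\ref{lem:clock} and \eqref{eq:generic}--\eqref{eq:tagslack}, their total slack satisfies
\begin{equation}\label{eq:budget}
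Q\gtrsim r^{2T}\ \text{ for different lengths},\qquad
Q\gtrsim\frac{|S\triangle S'|}{n^2}\ \text{ for equal lengths }t\ge1 .
\end{equation}
There is only one history of length zero. We add a third block whose negative slack stays within \eqref{eq:budget}.

By continuity of the spectral radius and \eqref{eq:det}, there are $\mu,\zeta\in\mathbb C$ with
\begin{equation}\label{eq:mode}
|\mu|^2<L\re\mu,\qquad|\zeta|>\Lambda_-,\qquad\mu H(\zeta)=1 .
\end{equation}
For $p,y\in\mathbb C$ let $E(p,y)=\re(p\bar y)-|p|^2/L$. We have $E(\mu y,y)=(\re\mu-|\mu|^2/L)|y|^2$. Young's inequality therefore gives a constant $c_\mu>0$ with
\begin{equation}\label{eq:energy}
E(p,y)\ge c_\mu|y|^2-O(|p-\mu y|^2).
\end{equation}
Given $\delta>0$, let $p_0=0$, $p_t=\delta\zeta^t$ for $t\ge1$, and $y_t=\sum_{s<t}a_{t-s}p_s$. For $t\ge1$,
\[
y_t=\delta H(\zeta)\zeta^t-\delta\sum_{k\ge t}a_k\zeta^{t-k},
\]
and the last term has modulus at most $\delta\|a\|_1$. Hence, for $t\le T$ and $T\ge T_0$,
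\begin{equation}\label{eq:modebounds}
|p_t-\mu y_t|\lesssim\delta,\qquad|p_t|+|y_t|\lesssim\delta|\zeta|^T,\qquad|y_T|\gtrsim\delta|\zeta|^T .
\end{equation}
We regard complex spaces as real Euclidean spaces. For real unit vectors $\psi,\psi'$, direct calculation gives
\begin{equation}\label{eq:same}
Q\bigl((y\psi,p\psi,0),(y\psi',p\psi',0)\bigr)=\tfrac12E(p,y)\|\psi-\psi'\|^2 .
\end{equation}

\medskip\noindent
\fbox{The terms $\Delta$ and $r^T\Delta$} For a small constant $c>0$, put
\[
\delta=c\,r^T|\zeta|^{-T},\qquad\omega=\min\Bigl\{\frac\pi4,\ \frac{|\zeta|^T}{nr^T}\Bigr\}.
\]
Then $\delta\omega\le c/n$. Let $\psi(S)\in(\R^2)^{\otimes m}$ be the tensor product whose factor $z$ is $(\cos\omega,\sin\omega)$ if $z\in S$, and $(1,0)$ otherwise. Let $X_z$ be the symmetric orthogonal map that exchanges the two coordinates of factor $z$. Then
\[
\|\psi(S)-\psi(S')\|^2=2-2(\cos\omega)^{|S\triangle S'|}\le\omega^2|S\triangle S'|,
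\qquad
\langle\psi(S),X_z\psi(S)\rangle=\one[z\in S]\sin2\omega .
\]
The third block has the triples $(y_t\psi(S),p_t\psi(S),0)$. At time $T$ only, we add to them the gradient and value of $w\mapsto-\frac\epsilon2\langle w,X_zw\rangle$. This does not change any iterate up to time $T$.

For two histories of length $T$, the addition changes \eqref{eq:same} by $O(\epsilon)(|y_T|^2+\delta^2)\|\psi(S)-\psi(S')\|^2$. Fix $\epsilon$ so small that the part involving $|y_T|^2$ is absorbed by \eqref{eq:energy}. For equal lengths, the slack of the block is then at least
\[
-O(\delta^2\omega^2)\,|S\triangle S'|\ge-O(c^2)\,|S\triangle S'|/n^2 .
\]
For different lengths it is at least $-O(c^2)r^{2T}$, by \eqref{eq:modebounds}. For small $c$, both are covered by \eqref{eq:budget}, and the gradients have norm at most $G/2$.

The block contributes $\frac\epsilon2|y_T|^2\sin2\omega\gtrsim r^{2T}\omega\gtrsim r^T\Delta$ to the gap, and the other two blocks contribute a nonnegative amount. Neighboring outputs are at distance at least $\sqrt2\,|y_T|\sin\omega\gtrsim\Delta$. By \eqref{eq:test}, $\Stab\gtrsim\Delta$.

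\medskip\noindent
\fbox{The term $\min\{\Delta,r^T/\sqrt n\}$} We may assume $r^T\ge n^{-1/2}$, since otherwise this term is at most $1/n$. We now take
\[
\delta=c\min\{n^{-1/2},\ r^T|\zeta|^{-T}\},\qquad\psi(S)=\one_S/\sqrt n,\qquad\sigma=c\,y_T/|y_T| .
\]
Put $\tilde y_t=y_t-\sigma(a_1+\dots+a_t)/\sqrt n$. The third block has the triples $(\tilde y_t\psi(S),p_t\psi(S),0)$. At every time, we add to them the gradient and value of $w\mapsto-\langle\sigma\ez,w\rangle$. The average gradient over $S$ is $(p_t-\sigma/\sqrt n)\psi(S)$, so the dynamics \eqref{eq:conv} hold.

Adding a linear function does not change $Q$. We have $|p_t-\mu\tilde y_t|\lesssim c/\sqrt n$ and $\|\psi(S)-\psi(S')\|^2=|S\triangle S'|/n$. By \eqref{eq:energy} and \eqref{eq:same}, the slack for equal lengths is at least $-O(c^2)|S\triangle S'|/n^2$. Also $|p_t|+|\tilde y_t|\lesssim c\,r^T$, so the slack for different lengths is at least $-O(c^2)r^{2T}$. For small $c$, both are covered by \eqref{eq:budget}, and the gradient bound holds.

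Since $H(1)<0$, we have $a_1+\dots+a_T\le0$ for $T\ge T_0$. The contribution of the block to the gap is therefore
\[
\frac{\re(\bar\sigma\tilde y_T)}{\sqrt n}\ge\frac{c|y_T|}{\sqrt n}\gtrsim\min\Bigl\{\frac{|\zeta|^T}n,\ \frac{r^T}{\sqrt n}\Bigr\}.
\]
Each term of $\Psi$ and $\Phi$ is thus a lower bound up to a constant, and so are their sums.
\end{proof}

\begin{corollary}[Exact Exponents]\label{cor:exp}
Let $\alpha=\log(1/\rho)/\log(\max\{1,\Lambda\}/\rho)\in(0,1]$. As $n\to\infty$,
\[
\sup_T\Stab(n,T)=n^{-\alpha+o(1)},\qquad
\sup_T\Gen(n,T)=n^{-\min\{2\alpha,\,(1+\alpha)/2\}+o(1)} .
\]
\end{corollary}

\begin{proof}
Let $\alpha'=\log(1/r)/\log(\lambda/r)$ and $T_*=\log n/\log(\lambda/r)$. The two entries of $\Delta$ cross at $T_*$, where $\Delta$ takes its largest value $n^{-\alpha'}$. The second term of $\Phi$ equals $\min\{\lambda^T/n,r^T/\sqrt n\}$. It takes its largest value $n^{-(1+\alpha')/2}$ at $T_*/2$.

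The third term of $\Phi$ equals $\min\{(r\lambda)^T/n,r^{2T}\}$, and its value at $T_*$ is $n^{-2\alpha'}$. This is its maximum if $r\lambda\ge1$. Otherwise the term is at most $1/n$ for all $T$.

Rounding $T_*$ and $T_*/2$ costs a constant factor, and both exceed $T_0$ for large $n$. Now let $r\to\rho$ and $\lambda\to\max\{1,\Lambda\}$ in Theorem~\ref{thm:full}. If $\Lambda\le1$, the lower bound $1/n$ suffices.
\end{proof}

\noindent
\textbf{Remark} Uniform stability gives the correct exponent only when $\alpha=1$. In every other case it is loose by a power of $n$, and the gap is never smaller than its square, up to $n^{o(1)}$. Averaging the distance $\|\Delta w_T\|$ over datasets does not remove the loss. In the first construction above, all neighboring $n$-subsets give the same distance.

\section{The Square Law for Accelerated Optimizers}

The first branch of Corollary~\ref{cor:exp} applies when $\alpha\le1/3$. Optimally tuned gradient descent has $1-\rho\approx2/\kappa$. We show that a constant-factor improvement on this rate already forces that branch. The square-root map in the proof is the one used for gain margins by \citet{KT85}.

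\begin{theorem}[Square Law]\label{thm:square}
Every optimizer \eqref{eq:lure} with $\rho\le1-128/\kappa$ satisfies
\[
\sup_T\Gen(n,T)=\Bigl(\sup_T\Stab(n,T)\Bigr)^{2+o(1)} .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:det}, $1-\mu H(\zeta)\ne0$ for $|\zeta|>\rho$ and $0\le\mu\le L$. Thus $1-LH(\zeta)\notin(-\infty,0]$. It follows that
\[
F(s)=\sqrt{1-LH(\rho/s)}
\]
is analytic with positive real part on the unit disc. It is real on the real axis, with $F(0)=1$ and $F(\rho)=\sqrt\kappa$.

Let $s_1=\rho/\max\{1,\Lambda\}$. If $|\zeta|>\rho$ and $\re H(\zeta)\ge1/L$, then $\mu=1/H(\zeta)$ satisfies $|\mu|^2\le L\re\mu$, and so $|\zeta|\le\Lambda$. Hence $F^2$ has positive real part on $|s|<s_1$. Apply Harnack's inequality to $\re F^2$ on this disc, and to $\re F$ on the unit disc. We obtain
\[
F(s_1^2)^2\le\frac{1+s_1}{1-s_1},\qquad
F(\rho)\le F(s_1^2)\,\frac{1+\rho}{1-\rho}\cdot\frac{1-s_1^2}{1+s_1^2}.
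\]
Together these give $\kappa(1-\rho)^2\le32(1-s_1)$. Since $\kappa(1-\rho)\ge128$, it follows that $\rho\ge3/4$. Therefore
\[
\alpha=\frac{\log(1/\rho)}{\log(1/s_1)}\le\frac{1-\rho}{\rho(1-s_1)}\le\frac{32}{\rho\,\kappa(1-\rho)}\le\frac13,
\]
and Corollary~\ref{cor:exp} applies.
\end{proof}

\noindent
For NAG, which has $\rho<1$ \citep{LRP16}, the exponents can be made explicit.

\begin{corollary}[Exponents of NAG]\label{cor:nag}
NAG has $\Lambda=\sqrt2\,(1-1/\sqrt\kappa)$, so $\alpha<1$ exactly when $\kappa>6+4\sqrt2$. It satisfies the square law for all $\kappa\ge85$. As $\kappa\to\infty$, its generalization exponent is
\[
2\alpha=\frac{8+o(1)}{3\ln2\,\sqrt\kappa}.
\]
\end{corollary}

\begin{proof}
Put $\eta=1-(\gamma+\mu)/\beta$. The characteristic polynomial of $\tilde A+\mu BC$ is $\zeta^2-(1+\theta)\eta\zeta+\theta\eta$. The number $\eta$ ranges over the disc with diameter $[0,4\theta/(1+\theta)^2]$. A nonzero $\eta$ lies in this disc exactly when $\re(1/\eta)\ge(1+\theta)^2/(4\theta)$.

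For a root $\zeta=1/s$ we have $1/\eta=(1+\theta)s-\theta s^2$. The condition therefore reads
\[
\re\bigl((s-s_0)^2\bigr)\le0,\qquad s_0=\frac{1+\theta}{2\theta}=\frac1{1-1/\sqrt\kappa}.
\]
This region has distance $s_0/\sqrt2$ from the origin, which gives $\Lambda$.

Taking $\mu=0$ shows that $\rho\ge1-1/\sqrt\kappa$. For $\kappa\ge85$ this yields $\alpha\le-2\log_2(1-1/\sqrt\kappa)\le1/3$.

Finally, \citet[Theorem 4.1 and Corollary 4.3]{PS26} prove that the worst-case rate of NAG started from rest is $1-(2+o(1))/(3\sqrt\kappa)$, even when the objective may depend on the horizon. This rate equals our $\rho$. Indeed, each finite part of the run in Lemma~\ref{lem:clock} is a run from rest on an objective with $\|\hat w\|\le G/\gamma$, and it satisfies $\frac L2\|w_{t+1}-w_t\|^2\ge Q(P_{t+1},P_t)\gtrsim r^{2t}$. Substituting $\rho$ and $\Lambda$ into $\alpha$ completes the proof.
\end{proof}

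\section{Stability and Generalization with Mini-Batches}

With full gradients, convergence eventually erases the effect of an unstable mode. With mini-batches, sampling noise keeps the iterate moving, and the effect persists.

\begin{theorem}[Square Law under Sampling]\label{thm:batch}
Let $q=\min\{1,bT/n\}$. There are constants $c_0,K_0>0$ such that, for all $T\ge K_0\log(2b)$,
\[
\Stab_b(n,T)\lesssim\frac q{\sqrt b},\qquad\Gen_b(n,T)\lesssim\frac qb .
\]
If in addition $\Lambda>1$, $b\le c_0n$ and $T\le c_0e^{c_0b}n/b$, then
\[
\Stab_b(n,T)\gtrsim\frac q{\sqrt b},\qquad\Gen_b(n,T)\gtrsim\frac qb .
\]
\end{theorem}

\begin{proof}
\fbox{Upper bounds} The run is a run on $\ell_S$ with gradient errors $e_t$. Fix $R\in(\rho,1)$ and $k$ with $\Gamma_k\le R^k$. Compare the run with an exact run over successive intervals of $k$ steps. Since the updates are Lipschitz, we obtain
\[
\|w_T-\hat w_S\|\lesssim R^T+\sum_{t<T}R^{T-t}\|e_t\| .
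\]
Given the past, reveal the indices of $I_t$ one at a time. The Doob martingale of $be_t$ has $b$ increments of norm at most $2G$, so $\E\|e_t\|^4\lesssim b^{-2}$. By \eqref{eq:erm}, for $T\ge K_0\log(2b)$,
\begin{equation}\label{eq:fourth}
\E\bigl[\|w_T-\hat w_S\|^4\mid S\bigr]\lesssim b^{-2},\qquad\E\|w_T-\bar w\|^4\lesssim b^{-2}.
\end{equation}
Hence $\E\|\Delta w_T\|\lesssim b^{-1/2}$. The same bound holds conditionally on the differing index lying in a given batch, since such a batch can be coupled to a uniform one by changing at most one index. Each of these $T$ events has probability $b/n$, and $\Delta w_T=0$ if none occurs. This proves the stability bound.

For the gap, condition on the schedule $\mathcal I=(I_0,\dots,I_{T-1})$, and let $V_{\mathcal I}^2=\E[\|w_T-\bar w\|^2\mid\mathcal I]$. Apply Lemma~\ref{lem:spread} with $j\le qn$ and $D=2V_{\mathcal I}$. The conditional gap is $\lesssim\sqrt{q/n}\,V_{\mathcal I}+qV_{\mathcal I}^2$ in absolute value. Now use \eqref{eq:fourth}, the inequality $q\ge b/n$, and Cauchy--Schwarz. For every set $\mathcal B$ of schedules,
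\begin{equation}\label{eq:bad}
\bigl|\E[(\ell_{\mathcal D}(w_T)-\ell_S(w_T))\one_{\mathcal B}]\bigr|\lesssim\sqrt{\mathbb P(\mathcal B)}\ \frac qb .
\end{equation}
Taking all schedules proves the upper bound on the gap.

\medskip\noindent
\fbox{Lower bounds: the memory block} By \eqref{eq:mode}, $\re H(\zeta)>1/L$ for some $|\zeta|>1$. By the maximum principle, $\re H(\zeta_0)>1/L$ for some $|\zeta_0|=1$.

Let $\chi(\zeta)=\det(I-\tilde A/\zeta)$. Both $\chi$ and $\chi H$ are polynomials in $1/\zeta$ of degree at most $d_0$, and $\chi(\zeta_0)\ne0$. Define new sequences $p$ and $y$ by
\[
\sum_kp_k\zeta^{-k}=\chi(\zeta)\sum_{k=0}^{N-d_0}(\zeta_0/\zeta)^k,\qquad y_k=\sum_{s<k}a_{k-s}p_s .
\]
They are supported on $\{0,\dots,N\}$ and bounded uniformly in $N$. For $d_0\le k\le N-d_0$ we have $p_k=\chi(\zeta_0)\zeta_0^k$ and $y_k=H(\zeta_0)p_k$. Put $E_k=E(p_k,y_k)$. We can thus fix $N$ so that $E_*=\sum_kE_k>0$. Let $\bar E=\sum_k|E_k|$.

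We choose further constants in the following order.
\begin{enumerate}
\item Take $\lambda>1$ with $(1-\lambda^{-N})\bar E\le E_*/2$.
\item Take an integer $K>N$ with
\[
\bar EN\lambda^{2N-K}\le E_*/4,\qquad
\bigl(\|p\|_2\|y\|_2+\|p\|_2^2/L\bigr)\exp(-\lambda^{K-N})\le E_*/2 .
\]
\item Let $\delta_0$ be the infimum of $|h_k|$ and $|h_k-h_l|$ over $k\le K$ and $l\ne k$. It is positive by \eqref{eq:generic} and because $h_l\to0$.
\item Take an integer $M\ge K$ with $\sum_{l>M}|h_l|\le\delta_0/100$, and put $\eta=1/(16M)$.
\end{enumerate}
Call a history or a schedule \textit{good} if each batch has fewer than $\eta b$ elements in common with the union of the preceding $M$ batches. We work with the good histories of length at most $T$.

Choose real unit vectors $\psi(W)$ that are orthogonal for different lengths, and that satisfy, for equal lengths $t$,
\[
\langle\psi(W),\psi(W')\rangle=e^{-D_t},\qquad D_t=\frac1b\sum_{s<t}\lambda^{t-s}|J_s\triangle J_s'| .
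\]
Such vectors exist because this is a Gaussian kernel in the indicators $\one_{J_s}$. The older a difference between two histories is, the more it separates them. For a small constant $\epsilon>0$, the \textit{memory} is the block
\[
w(W)=\frac\epsilon{\sqrt b}\sum_{s\le t}y_{t-s}\psi(W_s),\qquad
g(W,z)=\frac\epsilon{\sqrt b}\sum_{s\le t}p_{t-s}\psi(W_s),\qquad
\varphi=\tfrac12\langle g,w\rangle .
\]
We add it to the tag and estimate the total slack. In a history of length $t$, we call $t-s$ the \textit{age} of $J_s$.

\medskip\noindent
\fbox{Equal lengths $t$} Put $F(x)=1-e^{-x}$, and $D_s=0$ for $s\le0$. The slack of the memory is
\[
\frac{\epsilon^2}b\sum_{k=0}^NE_kF(D_{t-k}).
\]
Let $n_1$ be the number of letters whose membership differs between $W$ and $W'$ at some age above $K$. Let $n_2$ be the number of other letters whose membership differs at some age. Put $X=\frac1b\sum_{s<t-N}\lambda^{t-s}|J_s\triangle J_s'|$. Then $X\ge\lambda^Kn_1/b$, and
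\[
0\le D_{t-k}-\lambda^{-k}X\le N\lambda^N(n_1+n_2)/b\qquad(0\le k\le N).
\]
By concavity, $\lambda^{-N}F(X)\le F(\lambda^{-k}X)\le F(X)$, and $F(x+x')-F(x)\le e^{-x}x'$. Hence
\[
\sum_kE_kF(D_{t-k})\ge\frac{E_*}2F(X)-\bar EN\lambda^Ne^{-\lambda^{-N}X}\,\frac{n_1+n_2}b
\ge\frac{E_*}4F(X)-\bar EN\lambda^N\frac{n_2}b .
\]
The last step uses $n_1/b\le\lambda^{-K}X$, the inequality $xe^{-x}\le F(x)$, and the choice of $K$.

For each of the $n_2$ letters, the corresponding coordinates of the two tags differ by $\tau/b$ times a nontrivial combination of $h_1,\dots,h_K$ with coefficients in $\{-1,0,1\}$. By \eqref{eq:generic}, the tag has slack $\gtrsim n_2/b^2$. For small $\epsilon$, the total slack is therefore at least $\epsilon^2E_*F(X)/(4b)$.

\medskip\noindent
\fbox{Lengths $t>t'$} The following estimates hold for both orders of the pair. The slack of the memory is always $O(\epsilon^2/b)$ in absolute value. Put $J'_s=\emptyset$ for $s<0$.

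Suppose first that $|J_{t-k}\setminus J'_{t'-k}|>b/4$ for some $1\le k\le\min\{K,t\}$. At most $2M\eta b=b/8$ letters are repeated within the last $M$ batches of $W$ or within those of $W'$. So at least $b/8$ letters have coefficient $h_k$ in $\sum_{l\le M}h_l\one_{J_{t-l}}$, and coefficient $0$ or $h_l$ with $l\ne k$ in the corresponding sum for $W'$. The two tags are thus at distance at least
\[
\frac\tau b\Bigl(\delta_0\sqrt{b/8}-\frac{2\delta_0\sqrt b}{100}\Bigr)\ge\frac{\tau\delta_0}{4\sqrt b}.
\]
For small $\epsilon$, the total slack is $\gtrsim1/b$.

Suppose next that there is no such $k$. Then $t'\ge K$, since otherwise $k=t'+1$ would qualify. Expanding the slack of the memory gives
\[
\frac{\epsilon^2}b\Bigl(E_*+\sum_{s=t-N}^{t'}c_s\,e^{-D_s}\Bigr),\qquad
\sum_s|c_s|\le\|p\|_2\|y\|_2+\|p\|_2^2/L .
\]
If $t-t'>N$, the sum is empty. Otherwise $J'_{t'-K}$ shares at least $3b/4$ letters with $J_{t-K}$, which shares fewer than $b/4$ with $J_{t'-K}$. Hence $|J_{t'-K}\triangle J'_{t'-K}|\ge b$, and $D_s\ge\lambda^{K-N}$ in every term. In both cases the slack is at least $\epsilon^2E_*/(2b)$.

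\medskip\noindent
\fbox{Conclusion} Let $U(W)=\bigcup_{s<T/2}J_s$. Enlarge $K_0$ so that $T/2\ge N+2+\log_\lambda b$ and $\bar h_T\ge0$. Two histories of equal length $T-1$ or $T$ with different sets $U$ then have $X\ge1$. So there is a constant $c_1>0$ with the following property. The total slack is always nonnegative, and it is at least $c_1/b$ for such pairs and for all pairs of different lengths.

Let $\pi$ be the probability that the schedule is not good, and let $k=\lceil\eta b\rceil$. For small $c_0$,
\[
\pi\le T\binom bk\Bigl(\frac{Mb}n\Bigr)^k\le T\Bigl(\frac{eMb}{\eta n}\Bigr)^k\lesssim\frac{Tb}ne^{-\eta b}\le c_0 .
\]
For distinct samples we have $|U|\le qn$ and $\E|U|\ge n(1-e^{-q/2})\ge qn/4$. Hence $\E[|U|\,\one_{\rm good}]\ge(1/4-\pi)qn$.

To bound the gap, subtract $(c_1/b)\one[z\in U(W)]$ from the values at length $T$. All slacks remain nonnegative. On a good schedule, the limit of the gap as $m\to\infty$ is at least $c_1|U|/(bn)$. Using \eqref{eq:bad} for the other schedules, we obtain
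\[
\Gen_b(n,T)\ge\bigl(c_1(1/4-\pi)-O(\sqrt\pi)\bigr)\frac qb\gtrsim\frac qb
\]
when $c_0$ is small.

To bound the stability, we instead add a one-dimensional third block. Fix a letter $z_*$, and let $v(W)=\epsilon'b^{-1/2}\one[z_*\in U(W)]$. The triple is $(0,v(W),0)$ at length $T-1$, is $(a_1v(W),0,0)$ at length $T$, and is zero otherwise. Its slack is $O(\epsilon'^2/b)$, and is nonzero only on pairs that have slack $c_1/b$ available. So a small constant $\epsilon'$ is admissible.

Let $S$ consist of distinct letters including $z_*$, and let $S'$ replace $z_*$ by a new letter. By symmetry, with probability at least $(1/4-\pi)q$ the schedule is good and $z_*\in U$. On this event the last coordinate of $\Delta w_T$ has modulus $|a_1|\epsilon'/\sqrt b$. Since $a_1=CB\ne0$, \eqref{eq:test} gives $\Stab_b(n,T)\gtrsim q/\sqrt b$.
\end{proof}

\noindent
\textbf{Remark} When $\Lambda<1$, the gap is $O(1/n)$ for every batch size. When $\Lambda>1$, it grows like $T/n$ until it reaches the order $1/b$, so the batch size takes the place of the sample size.

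\citet[Section 3]{LD26} state an $O(n^{-1/2})$ stability bound for single-sample NAG, uniformly in $T$ and for every $\kappa$. On the present class, the bound improves to $O(1/n)$ for $\kappa<6+4\sqrt2$. It fails for $\kappa>6+4\sqrt2$, where both the stability and the gap reach a constant. Their argument uses a quadratic Lyapunov function that contracts for every admissible Hessian. By Lemma~\ref{lem:lyap} and Corollary~\ref{cor:nag}, no such function exists in the latter range.

\section{Discussion}

For every optimizer of the form \eqref{eq:lure}, the convergence rate $\rho$ and the Lyapunov-IQC factor $\Lambda$ determine the exponents of both uniform stability and generalization. The IQC computation is therefore informative even when it certifies no contraction, because its optimal value enters the exact answer. For accelerated optimizers, the generalization exponent is twice the stability exponent.

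The results have the following limits. The exponents are taken as $n\to\infty$ with the optimizer and $\kappa$ fixed, and the dependence of the constants on $\kappa$ is not tracked. The lower bounds use non-quadratic losses in very high dimension. They concern the gap between training and test loss; for full gradients this gap is $O(\rho_+^{2T}+1/n)$, so it is a transient effect. Theorem~\ref{thm:batch} leaves open the boundary $\Lambda=1$ and the lower bounds for $T>c_0e^{c_0b}n/b$. It would also be useful to know the smallest dimension in which the square law appears, and what replaces it for generalized linear models.

\appendix
\section{Slow Runs with Slack}\label{app:clock}

We prove Lemma~\ref{lem:clock}. \citet{PS26} showed that self-similar runs attain the worst-case rate of NAG. We need such runs for a general optimizer, and with strict slack. We obtain them by superposing time shifts, an idea that comes from the lossless S-procedure of \citet{MT93}.

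Let $\mathcal C$ be the class of convex $L$-smooth functions, in any finite dimension, with $f(0)=0$ and $\nabla f(0)=0$. A \textit{run of $f$ with errors $e$} is a solution of
\[
x_{t+1}=\tilde Ax_t+Bu_t,\qquad w_t=Cx_t,\qquad u_t=\nabla f(w_t)+e_t .
\]
After translating the minimizer to the origin, $\rho$ is the worst-case rate of exact runs over $\mathcal C$. The triple $(\tilde A,B,C)$ is controllable and observable, and $\|\nabla f(w)\|\le L\|w\|$. This gives two facts, uniformly over $\mathcal C$.
\begin{itemize}
\item[(F1)] Errors $e_0,\dots,e_{d_0-1}$ of norm $\lesssim\|x\|$ can move the state from $x_0=0$ to any $x_{d_0}=x$.
\item[(F2)] On an exact run, $\|x_t\|\lesssim\sum_{i<d_0}\|w_{t+i}\|$.
\end{itemize}

For $0<\epsilon\le1$ and $f\in\mathcal C$, let $f_\epsilon=(1-\epsilon)f+\epsilon L\|\cdot\|^2/4\in\mathcal C$. The slack is concave in the gradients and values. Hence triples taken from $f_\epsilon$ satisfy
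\begin{equation}\label{eq:shrunk}
Q\ge\epsilon L\|w-w'\|^2/8 .
\end{equation}
Let $\rho_\epsilon\le\rho$ be the worst-case rate over the functions $f_\epsilon$, and write $\|w\|_r^2=\sum_tr^{-2t}\|w_t\|^2$.

Call $r\in(0,1)$ \textit{attained} if there is a bounded sequence $(x_t,u_t,\varphi_t)_{t\ge0}$ in a Hilbert space, with $x_{t+1}=\tilde Ax_t+Bu_t$ and any initial state, whose triples $P_t=(Cx_t,u_t,\varphi_t)$ satisfy $Q(P_t,P_s)\ge c\,r^{2\min\{s,t\}}$ for some $c>0$ and all $s\ne t$. Fix $0<r_1<\rho$. In Steps 1--3 we assume that no $r\in(r_1,1)$ is attained, and derive a contradiction.

\medskip\noindent
\fbox{Step 1} Let $\max\{r_1,\rho_\epsilon\}<r<1$. We claim that every run of $f_\epsilon$ from $x_0=0$ with finitely supported errors satisfies
\begin{equation}\label{eq:gain}
\|w\|_r\le\frac{64}{(1-r)\epsilon L}\|e\|_r .
\end{equation}
The norms $\|x\|_r$, $\|w\|_r$ and $\|u\|_r$ are finite because $r>\rho_\epsilon$. Extend the run by zero to negative times. Put $\tilde w_t=(r^{-k}w_{t+k})_{k\in\mathbb Z}$, and define $\tilde x_t,\tilde u_t,\tilde e_t$ in the same way. Put $\tilde\varphi_t=\sum_kr^{-2k}f_\epsilon(w_{t+k})$. These sequences obey the linear dynamics and are bounded for $t\ge0$. Moreover $\|\tilde w_t\|=r^t\|w\|_r$ and $\|\tilde e_t\|=r^t\|e\|_r$. For $s\ne t$ we thus have
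\[
D:=\|\tilde w_t-\tilde w_s\|\ge(1-r)\,r^{\min\{s,t\}}\|w\|_r .
\]
By \eqref{eq:shrunk}, the triples $(\tilde w,\tilde u-\tilde e,\tilde\varphi)$ at times $t$ and $s$ have slack at least $\epsilon LD^2/8$. Their gradients differ by at most $LD$.

If \eqref{eq:gain} fails, then $\|w\|_r>0$, and $\|\tilde e_t\|,\|\tilde e_s\|\le\eta D$ with $\eta=\epsilon L/64$. Replacing $\tilde u-\tilde e$ by $\tilde u$ then lowers the slack by at most $(3\eta+2\eta^2/L)D^2\le\epsilon LD^2/16$. So $r$ is attained, contrary to our assumption.

\medskip\noindent
\fbox{Step 2} We claim that $\rho_\epsilon\le r_1$ for every $\epsilon$. The argument follows \citet{Dat70}. Suppose $\rho_\epsilon>r_1$. Combine \eqref{eq:gain} with (F1) and (F2), and let $r\downarrow\rho_\epsilon$. We obtain a constant $K_\epsilon$ such that every exact run of every $f_\epsilon$ satisfies
\[
\sum_t\rho_\epsilon^{-2t}\|x_t\|^2\le K_\epsilon\|x_0\|^2 .
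\]
Starting at time $s\le t$ gives $\rho_\epsilon^{-2t}\|x_t\|^2\le K_\epsilon\rho_\epsilon^{-2s}\|x_s\|^2$. Summing over $s\le t$ gives
\[
\|x_t\|\le K_\epsilon(t+1)^{-1/2}\rho_\epsilon^t\|x_0\| .
\]
This is impossible for large $t$. Indeed, by submultiplicativity, the worst-case ratio after $t$ steps is at least $\rho_\epsilon^t$.

\medskip\noindent
\fbox{Step 3} Fix $r_1<r<R<\rho$. By Step 2, \eqref{eq:gain} holds at this $r$ for every $\epsilon$. Take $f\in\mathcal C$ and a state of norm one. Reach this state using the errors $e^0$ of (F1), and continue exactly. The result is also a run of $f_\epsilon$, with errors
\[
e_t=e_t^0+\epsilon\bigl(\nabla f(w_t)-\tfrac L2w_t\bigr),\qquad\|e_t\|\le\|e^0_t\|+\tfrac{\epsilon L}2\|w_t\| .
\]
Fix $t$ and an integer $N$. Apply \eqref{eq:gain} to the run of $f_\epsilon$ that keeps only the errors before time $t-N$. Restore the last $N$ errors using the Lipschitz continuity of the updates. This gives
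\[
\|w_t\|\le\frac K\epsilon\sum_{s<t-N}r^{t-s}\|e_s\|+K_N\sum_{t-N\le s<t}\|e_s\| .
\]
Here $K$ and $K_N$ do not depend on $f$, $t$ or $\epsilon$, and $K$ does not depend on $N$. In the first sum, the factor $1/\epsilon$ cancels the factor $\epsilon$ in the errors. Hence
\[
R^{-t}\|w_t\|\le K_{\epsilon,N}+\frac L2\Bigl(K\sum_{k>N}(r/R)^k+\epsilon K_NNR^{-N}\Bigr)\max_{s<t}R^{-s}\|w_s\|,
\]
where $K_{\epsilon,N}$ accounts for $e^0$. Choose first $N$ and then $\epsilon$ so that the coefficient of the maximum is at most $1/2$. By induction, $\|w_t\|\le2K_{\epsilon,N}R^t$, uniformly over $f$ and the state. By (F2), $\rho\le R$, a contradiction.

\medskip\noindent
\fbox{Step 4} Some $r\in(r_1,1)$ is therefore attained. It remains to start the corresponding sequence from $x_0=0$. By controllability, we can change its first $d_0$ inputs so that it starts at zero and reaches the same state at time $d_0$. Only pairs with $\min\{s,t\}<d_0$ are affected. Their slacks are bounded below, because the triples are bounded.

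Now consider the scalar run on $\frac\nu2w^2-w$ from zero, whose iterates are $\bar h_t$. Its slack is a positive multiple of $|\bar h_t-\bar h_s|^2$. By \eqref{eq:generic}, this is bounded away from zero on the affected pairs. Add a large multiple of this run in an orthogonal coordinate. All pairs $s\ne t$ then have slack $\gtrsim r_1^{2\min\{s,t\}}$.

Finally, scale the points and gradients by a small constant, and the values by its square, so that $\|u_t\|\le G/2$. This proves Lemma~\ref{lem:clock} with rate $r_1$. \qed

\end{document}
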